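# Sets of exact multipliers for strong and total Fenchel-Lagrange duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fenchel-Lagrange dual of a convex optimization problem applies Fenchel duality to the Lagrangian, one multiplier at a time. We study the two sets of multipliers at which this step gives *stable strong* and *stable total* duality. For $m$ inequality constraints on a finite dimensional space, each set is described by a union-closed family of supports, and every nested pair of such families occurs in dimension $2^{m+1}$. In every infinite dimensional Fréchet space, every nested pair of coanalytic subsets of $\mathbb R^m_+$ occurs, and no other pair occurs if the space is separable. Thus, to pass from Lagrange to Fenchel-Lagrange duality, it suffices to test $m+1$ fixed multipliers in finite dimensions, whereas in an infinite dimensional Fréchet space no fixed proper subset of $\mathbb R^m_+$ suffices. For two closed coercive quadratic forms on $\ell^2$, the possible sets of positive exact multipliers are precisely the open subsets of $(0,+\infty)$.

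**Keywords.** Fenchel-Lagrange dual, closedness type conditions, stable strong duality, subdifferential sum rule, Minkowski sums

**AMS subject classification (2020).** 49N15, 90C25, 90C46

## 1 Introduction

The Lagrange dual of the convex optimization problem

$$(P)\qquad \inf_{\substack{x\in U,\\ g(x)\in -C}} f(x)$$

contains, for each multiplier $\lambda$, the inner problem of minimizing $L_\lambda=f+\delta_U+(\lambda g)$. Replacing the inner problem by a Fenchel dual produces a Fenchel-Lagrange dual. Boţ, Grad and Wanka [3] studied three such duals. They characterized stable strong duality by closedness conditions and stable total duality by subdifferential conditions, after doing the same for the Lagrange dual in [4].

Remarks 4 and 9 in [3] pass from the Lagrange conditions to the Fenchel-Lagrange ones under continuity hypotheses. These hypotheses, like the interiority conditions on the domains surveyed in [2], do not involve $\lambda$, so they settle all the inner problems at once. For a fixed $\lambda$ there are necessary and sufficient conditions, namely the closedness of a sum of epigraphs and the subdifferential sum rule (see [6, 8, 11]). We call $\lambda$ *exact* when the relevant condition holds. To use these conditions in place of continuity, one must know how exactness depends on $\lambda$ and how many multipliers have to be tested.

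The closest earlier result known to us comes from operator theory. On $L^2(0,+\infty)$ take $f(u)=\frac12\int (u'^2+u^2)$, with domain $H_0^1$, and $g(u)=\frac12\int(1+s^{-2})u(s)^2\,ds$. The description of the domains of Bessel operators by Dereziński and Georgescu [9, Theorems 4.4, 6.1 and 7.1] shows that the sum rule holds for $f+\lambda g$, $\lambda>0$, exactly when $\lambda$ exceeds the classical threshold $3/4$. Dependence on a linear perturbation, with the weights fixed, was considered by Simons [15] and by Boţ and Löhne [5]. We know of no earlier description of the possible sets of exact multipliers.

We give such a description for $m$ inequality constraints. In finite dimensions there are no positive thresholds, because exactness depends only on the support of $\lambda$. The exact supports form a union-closed family, and in dimension at least $2^{m+1}$ nothing more can be said (Theorems 1 and 2). Hence continuity can be replaced by $m+1$ tests, and this number is optimal from dimension $m+2$ on (Theorem 3).

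In an infinite dimensional Fréchet space the exact multipliers for strong and for total duality can be any two nested coanalytic sets (Theorem 4). For separable spaces this is a complete classification (Theorem 5). In particular, Fenchel-Lagrange duality can fail under Slater's condition although every multiplier but one is exact (Corollary 2). The contrast is already visible for closed convex sets. If $A+B$ is closed in $\mathbb R^n$, then so is $A+tB$ for every $t>0$, while in $\ell^2$ the sum $A+tB$ can be closed exactly for the rational $t>0$.

Section 2 contains the framework and some tools. Sections 3 and 4 treat finite and infinite dimensional spaces, respectively, and the latter ends with the case of quadratic forms. Section 5 lists some remaining questions.

## 2 Preliminaries

Let $X$ and $Y$ be real separated locally convex spaces, whose duals carry the weak\* topologies. Let $C\subseteq Y$ be a nonempty closed convex cone with dual cone $C^*$. We use the usual notations $\delta_U$, $\sigma_U$, $\varphi^*$ and $\partial\varphi$ for indicator functions, support functions, conjugates and subdifferentials.

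Throughout the paper $U\subseteq X$ is closed and convex, and $f:X\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous. The function $g:X\to Y\cup\{\infty_Y\}$ is $C$-convex and $C$-epi-closed, i.e. the set

$$\operatorname{epi}_C(g)=\{(x,y):x\in\operatorname{dom}(g),\ y\in g(x)+C\}$$

is convex and closed. For $\lambda\in C^*$, including $\lambda=0$, the function $(\lambda g)$ equals $\langle\lambda,g(\cdot)\rangle$ on $\operatorname{dom}(g)$ and $+\infty$ elsewhere. All the Lagrangians $L_\lambda$ have the domain

$$\Delta=\operatorname{dom}(f)\cap U\cap\operatorname{dom}(g),$$

which we assume nonempty. When speaking of $(P)$ we also assume that its feasible set $\mathcal A$ meets $\operatorname{dom}(f)$.

We identify $(p,r)\in X^*\times\mathbb R$ with the affine function $\langle p,\cdot\rangle-r$. Then $\operatorname{epi}(\varphi^*)$ is the set of continuous affine minorants of $\varphi$, briefly called *minorants*. A minorant $a$ *touches* $\varphi$ at $x$ if $a(x)=\varphi(x)$. The slopes of the minorants touching at $x$ form $\partial\varphi(x)$.

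The duals $(D)$, $(\bar D)$ and $(\widetilde D)$ of [3] correspond to the following groupings of the summands of $L_\lambda$, numbered $i=1,2,3$:

$$\big(f,\ \delta_U,\ (\lambda g)\big),\qquad \big(f,\ \delta_U+(\lambda g)\big),\qquad \big(f+\delta_U,\ (\lambda g)\big).$$

Let $E_i(\lambda)$ be the sum of the epigraphs of the conjugates of the members of the $i$-th grouping, and let $\Gamma_i(\lambda,x)$ be the sum of their subdifferentials at $x\in\Delta$. Put $E(\lambda)=\operatorname{epi}(L_\lambda^*)$. One always has $E_i(\lambda)\subseteq E(\lambda)$ and $\Gamma_i(\lambda,x)\subseteq\partial L_\lambda(x)$. Define

$$\Lambda_i^s=\{\lambda\in C^*:E_i(\lambda)=E(\lambda)\},$$

$$\Lambda_i(x)=\{\lambda\in C^*:\Gamma_i(\lambda,x)=\partial L_\lambda(x)\},\qquad \Lambda_i^t=\bigcap_{x\in\Delta}\Lambda_i(x).$$

These are the sets of *exact multipliers*. Membership in $\Lambda_i^s$, respectively $\Lambda_i^t$, means stable strong, respectively stable total, Fenchel duality for the inner problem at $\lambda$. If $(\lambda g)$ is lower semicontinuous, then $E(\lambda)=\operatorname{cl}(E_i(\lambda))$ (see [6] or [3, Lemma 1]). In that case $\lambda\in\Lambda_i^s$ if and only if $E_i(\lambda)$ is closed.

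**Lemma 1.** *One has $\lambda\in\Lambda_i(x)$ if and only if $E_i(\lambda)$ contains every minorant touching $L_\lambda$ at $x$. Hence $\Lambda_i^s\subseteq\Lambda_i^t$. If $\lambda\in\Lambda_i^t$ and $L_\lambda-p$ attains its infimum for every $p\in X^*$, then $\lambda\in\Lambda_i^s$.*

**Proof.** A sum of minorants of the members of a grouping touches $L_\lambda$ at $x$ exactly when each of them touches its member at $x$. This proves the first two assertions. Under the last hypothesis, every minorant of $L_\lambda$ is a touching minorant minus a nonnegative constant. The set $E_i(\lambda)$ is stable under subtracting such constants. □

The regularity conditions of [3] can be written as

$$(C_i)\qquad \operatorname{epi}((f+\delta_{\mathcal A})^*)=\bigcup_{\lambda\in C^*}E_i(\lambda),$$

$$(GBCQ_i)\qquad \partial(f+\delta_{\mathcal A})(x)=\bigcup_{\substack{\lambda\in C^*,\\ (\lambda g)(x)=0}}\Gamma_i(\lambda,x)\quad\forall x\in\mathcal A\cap\operatorname{dom}(f).$$

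In [3] the first condition is stated as the closedness of the union, whose closure is shown there to be the left-hand side. The two conditions characterize stable strong and stable total duality between $(P)$ and its $i$-th Fenchel-Lagrange dual. Replacing $E_i(\lambda)$ by $E(\lambda)$ and $\Gamma_i(\lambda,x)$ by $\partial L_\lambda(x)$ gives the conditions $(C)$ and $(GBCQ)$ of [4] for the Lagrange dual.

To relate these conditions to exact multipliers, let $(P^+)$ be the problem on $X\times Y$ with the data

$$f^+(x,y)=f(x),\qquad U^+=U\times Y,\qquad g^+(x,y)=g(x)-y.$$

It satisfies our standing assumptions. When $C=\mathbb R^m_+$ it also satisfies Slater's condition: all the components of $g^+$ are negative at some point of $U^+\cap\operatorname{dom}(f^+)$.

**Lemma 2.** *(i) If $\Lambda_i^s=C^*$, then $(C)$ implies $(C_i)$. If $\Lambda_i^t=C^*$, then $(GBCQ)$ implies $(GBCQ_i)$.*

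*(ii) The problem $(P^+)$ has the same sets $\Lambda_i^s$ and $\Lambda_i^t$ as the original data, and it satisfies $(C)$ and $(GBCQ)$. It satisfies $(C_i)$ if and only if $\Lambda_i^s=C^*$, and $(GBCQ_i)$ if and only if $\Lambda_i^t=C^*$.*

**Proof.** Part (i) follows from the definitions.

For (ii), the sets $E^+(\lambda)$ and $E_i^+(\lambda)$ consist of the functions $a(x)-\langle\lambda,y\rangle$ with $a\in E(\lambda)$ and $a\in E_i(\lambda)$, respectively. Likewise,

$$\partial L^+_\lambda(x,y)=\partial L_\lambda(x)\times\{-\lambda\},\qquad \Gamma_i^+(\lambda,(x,y))=\Gamma_i(\lambda,x)\times\{-\lambda\}.$$

Thus the exact multipliers are unchanged, and the sets belonging to different multipliers are disjoint.

Let $a$ be continuous and affine and let $\lambda\in Y^*$. The inequality $a(x)-\langle\lambda,y\rangle\le f(x)$ holds for all $x\in\Delta$ and $y\in g(x)+C$ if and only if $\lambda\in C^*$ and $a\le L_\lambda$. This gives $(C)$ and the assertion on $(C_i)$. Such a minorant touches at a feasible point $(x,y)$ if and only if $\langle\lambda,g(x)-y\rangle=0$ and $a(x)=L_\lambda(x)$. This gives $(GBCQ)$. Every $\lambda\in C^*$ is admitted at $y=g(x)$, so the assertion on $(GBCQ_i)$ follows too. □

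We call $(f,g)$ a *standard pair* if $U=X$, $Y=\mathbb R^m$, $C=\mathbb R^m_+$, both functions have closed domains and are continuous relative to them, and each $L_\lambda$ has a subgradient at some point. The last requirement is automatic when the domains are compact. When $U=X$ the three groupings give the same sets, and we omit the index $i$.

**Lemma 3.** *Let $(f^k,g^k)$ be standard pairs on $X_k$, $k=1,2$, with the same $m$. Their product, given by $f(x^1,x^2)=f^1(x^1)+f^2(x^2)$ and $g(x^1,x^2)=g^1(x^1)+g^2(x^2)$, is a standard pair. Its sets $\Lambda^s$ and $\Lambda^t$ are the intersections of the corresponding sets of the factors.*

**Proof.** Both $\partial L_\lambda$ and $\Gamma(\lambda,\cdot)$ are Cartesian products of the corresponding sets of the factors. Since each $L^k_\lambda$ has a subgradient somewhere, the product is standard and the assertion on $\Lambda^t$ follows.

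Further, $E(\lambda)$ consists of the triples $(p^1,p^2,r^1+r^2)$ with $(p^k,r^k)\in E^k(\lambda)$, and the same formula holds for $E_1(\lambda)$. So a multiplier belonging to $\Lambda^s$ for both factors belongs to it for the product.

Conversely, let $E_1(\lambda)=E(\lambda)$ and $(p^1,r^1)\in E^1(\lambda)$. Choose $p^2$ such that $r^2=(L^2_\lambda)^*(p^2)$ is finite. There are $(p^k,s^k)\in E_1^k(\lambda)$ with $s^1+s^2=r^1+r^2$. As $s^2\ge r^2$, we get $s^1\le r^1$, whence $(p^1,r^1)\in E^1_1(\lambda)$. The second factor is treated in the same way. □

The next lemma separates strong from total duality. It uses the classical projective transformation that sends a hyperplane to infinity.

**Lemma 4.** *Let $(f,g)$ be a standard pair with compact domains. Let $\xi$ be a continuous affine function that maps both domains into $[0,1]$ and is not constant on $\Delta$. Then there is a standard pair on the same space whose sets of exact multipliers are*

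$$\widehat\Lambda^s=\bigcap_{x\in\Delta}\Lambda(x),\qquad \widehat\Lambda^t=\bigcap_{x\in\Delta,\ \xi(x)<1}\Lambda(x).$$

**Proof.** After a translation, $\xi$ is linear. The map $Rw=w/(1+\xi(w))$ is a homeomorphism of $\{\xi\ge0\}$ onto $\{0\le\xi<1\}$. Let $\varphi$ be $f$, a component of $g$, $(\lambda g)$ or $L_\lambda$. Put

$$\widehat\varphi(w)=(1+\xi(w))\varphi(Rw)\ \text{ if }\xi(w)\ge0,\qquad \widehat\varphi(w)=+\infty\ \text{ otherwise}.$$

This perspective function is convex, has a closed domain and is continuous on it. The Lagrangians of $(\widehat f,\widehat g)$ are the functions $\widehat L_\lambda$.

For $a=(p,r)$ put $\widehat a=(p-r\xi,r)$. The map $a\mapsto\widehat a$ is a linear bijection, and $\widehat a(w)=(1+\xi(w))a(Rw)$ when $\xi(w)\ge0$. Therefore $\widehat a\le\widehat\varphi$ if and only if $a\le\varphi$ on $\{\xi<1\}$.

The latter inequality extends to the points $x\in\operatorname{dom}(\varphi)$ with $\xi(x)=1$. Indeed, take $x_0\in\Delta$ with $\xi(x_0)<1$ and let $\theta\downarrow0$ in

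$$0\le(\varphi-a)((1-\theta)x+\theta x_0)\le(1-\theta)(\varphi-a)(x)+\theta(\varphi-a)(x_0).$$

Thus the bijection maps $\operatorname{epi}(\varphi^*)$ onto $\operatorname{epi}(\widehat\varphi^{\,*})$. Moreover, $\widehat a$ touches at $w$ exactly when $a$ touches at $Rw$. Both formulas now follow from Lemma 1.

Finally, for large $\kappa$ a minimizer of $L_\lambda+\kappa\xi$ lies in $\{\xi<1\}$. Hence $\widehat L_\lambda$ has a subgradient somewhere. □

**Example 1.** In $\mathbb R^2$ let $K_0=[0,1]^2$ and $K_1=[0,1]\times\{0\}$. On $K_0$ define

$$\phi(x)=\sup_{0<s\le1}\Big(2sx_1-s^2-\frac{x_2}{s}\Big),\qquad \psi(x)=-\sqrt{x_1}.$$

Both functions are finite, convex and lower semicontinuous on the square, hence continuous on it [13, Theorem 10.2]. We have $\phi(x_1,0)=x_1^2$, and $(2x_1,-1/x_1)$ is a subgradient of $\phi$ at $(x_1,0)$ when $x_1>0$. There is no subgradient at the origin, since $\phi(0,x_2)\le-x_2^{2/3}$.

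For $J\subseteq\{1,\dots,m\}$ consider the following two standard pairs, in which the unspecified components of $g$ are zero.

(i) Given $j\notin J$, take $f=\delta_{K_1}$, $\operatorname{dom}(g)=K_0$, $g_j=\phi$ and $g_k=\psi$ for $k\in J$.

(ii) Take $f=\phi$ with domain $K_0$, $\operatorname{dom}(g)=K_1$ and $g_k=\psi$ for $k\in J$.

In both cases $\Delta=K_1$ and $L_\lambda(x_1,0)=ax_1^2-b\sqrt{x_1}$. Here $b=\sum_{k\in J}\lambda_k$, while $a=\lambda_j$ in (i) and $a=1$ in (ii).

At $x=(x_1,0)$ with $x_1>0$, the functions $f$ and $(\lambda g)$ have subgradients whose first coordinates add up to $c=2ax_1-b/(2\sqrt{x_1})$. One of these functions has domain $K_1$, so its subdifferential is stable under adding $\partial\delta_{K_1}(x)$. Since $\partial L_\lambda(x)=(c,0)+\partial\delta_{K_1}(x)$, the sum rule holds at $x$.

At the origin it holds if $b>0$, because $\partial L_\lambda(0)=\emptyset$. It also holds if $a=b=0$, because then $L_\lambda=f$ and $0\in\partial(\lambda g)(0)$. It fails if $a>0=b$, because $0\in\partial L_\lambda(0)$ while $\phi$ has no subgradient there. By Lemma 1, the complement of $\Lambda^s=\Lambda^t$ in $\mathbb R^m_+$ is

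$$\{\lambda:\lambda_j>0,\ \lambda_k=0\ \forall k\in J\}\ \text{ in (i)},\qquad \{\lambda:\lambda_k=0\ \forall k\in J\}\ \text{ in (ii)}.$$

Lemma 4 with $\xi(x)=1-x_1$ gives *transformed versions* of both pairs. They have the same $\Lambda^s$ as before, but $\Lambda^t=\mathbb R^m_+$.

## 3 Exact multipliers in finite dimensional spaces

We begin with a statement on Minkowski sums that requires no closedness. Its proof descends through faces, in the spirit of facial reduction [1].

**Lemma 5.** *Let $A'\subseteq A$ and $B'\subseteq B$ be convex, possibly empty, subsets of a finite dimensional space. If $sA'+tB'=sA+tB$ holds for one pair $s,t>0$, then it holds for all such pairs.*

**Proof.** After rescaling the sets we may assume that $A'+B'=A+B$. If this set is empty, there is nothing to prove. Otherwise all four sets are nonempty, and we use induction on $\dim(A+B)$. Fix $s,t>0$ and note that $sA+tB$ and $A+B$ have parallel affine hulls.

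For every linear functional $u$ we have

$$\sigma_{A'}(u)+\sigma_{B'}(u)=\sigma_A(u)+\sigma_B(u).$$

If this value is finite, then $\sigma_{A'}(u)=\sigma_A(u)$ and $\sigma_{B'}(u)=\sigma_B(u)$. If it is infinite, one of $\sigma_{A'}(u)$ and $\sigma_{B'}(u)$ is $+\infty$. In either case the support functions of $sA'+tB'$ and $sA+tB$ agree at $u$. These convex sets therefore have the same closure, and hence the same relative interior. This settles the case of dimension zero.

It remains to consider a point $z=sa+tb$, with $a\in A$ and $b\in B$, that is not in this relative interior. Some linear functional $u$, nonconstant on $sA+tB$, attains its maximum over this set at $z$. Let $A_u$ and $B_u$ be the sets of maximizers of $u$ over $A$ and $B$. Then $a\in A_u$, $b\in B_u$ and $\dim(A_u+B_u)<\dim(A+B)$.

Every point of $A_u+B_u$ can be written as $a'+b'$ with $a'\in A'$ and $b'\in B'$. Evaluating $u$ shows that $a'\in A_u$ and $b'\in B_u$. Thus

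$$(A'\cap A_u)+(B'\cap B_u)=A_u+B_u.$$

The induction hypothesis gives $z\in s(A'\cap A_u)+t(B'\cap B_u)\subseteq sA'+tB'$. □

In the next theorem $Y$ and $C$ are arbitrary.

**Theorem 1.** *Let $X$ be finite dimensional, and let $\Lambda$ be one of the sets $\Lambda_i^s$, $\Lambda_i^t$ or $\Lambda_i(x)$, $x\in\Delta$. Then $\Lambda$ is convex. If $\lambda\in\Lambda$ and $\mu\in C^*$ satisfy $\lambda-\varepsilon\mu\in C^*$ and $\mu-\varepsilon\lambda\in C^*$ for some $\varepsilon\in(0,1)$, then $\mu\in\Lambda$.*

**Proof.** Let $\varphi_0,\varphi_1$ be proper convex functions on $X$ with the same domain, and put $\varphi_\theta=(1-\theta)\varphi_0+\theta\varphi_1$ for $0<\theta<1$. The relative interiors of the domains meet, so [13, Theorems 16.4 and 23.8] give

$$\operatorname{epi}(\varphi_\theta^*)=(1-\theta)\operatorname{epi}(\varphi_0^*)+\theta\operatorname{epi}(\varphi_1^*),\qquad \partial\varphi_\theta=(1-\theta)\partial\varphi_0+\theta\partial\varphi_1.$$

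Lower semicontinuity is not needed for these formulas.

Take $\lambda^0,\lambda^1\in C^*$ and put $\lambda^\theta=(1-\theta)\lambda^0+\theta\lambda^1$. The domains of $L_\lambda$ and of the members of the grouping do not depend on $\lambda$. Consequently,

$$E(\lambda^\theta)=(1-\theta)E(\lambda^0)+\theta E(\lambda^1),\qquad E_i(\lambda^\theta)=(1-\theta)E_i(\lambda^0)+\theta E_i(\lambda^1).\tag{1}$$

The same identities hold for $\partial L_\lambda(x)$ and $\Gamma_i(\lambda,x)$. They show that $\Lambda_i^s$ and $\Lambda_i(x)$ are convex. By Lemma 5, if one of these sets contains $\lambda^\theta$ for one $\theta\in(0,1)$, then it contains $\lambda^\theta$ for all such $\theta$.

Apply this with

$$\lambda^0=\frac{\lambda-\varepsilon\mu}{1-\varepsilon},\qquad \lambda^1=\frac{\mu-\varepsilon\lambda}{1-\varepsilon}.$$

The points $\lambda$ and $\mu$ correspond to $\theta=\varepsilon/(1+\varepsilon)$ and $\theta=1/(1+\varepsilon)$. This proves the second assertion for $\Lambda_i^s$ and $\Lambda_i(x)$. Both properties pass to the intersection $\Lambda_i^t$. □

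**Corollary 1.** *If $A,B\subseteq\mathbb R^n$ are nonempty closed convex sets and $A+B$ is closed, then $A+tB$ is closed for every $t>0$.*

**Proof.** Take $U=X$, $C=\mathbb R_+$, $f=\sigma_A$ and $g=\sigma_B$. For $t>0$ one has $E_1(t)=(A+tB)\times\mathbb R_+$, and $E(t)$ is its closure. Apply Theorem 1. □

For inequality constraints, Theorem 1 contains all the restrictions that hold in every finite dimension. A family $\mathcal F$ of subsets of $\{1,\dots,m\}$ is *union-closed* if $I,I'\in\mathcal F$ implies $I\cup I'\in\mathcal F$. The empty family is allowed. Write

$$\Lambda_{\mathcal F}=\{\lambda\in\mathbb R^m_+:\{j:\lambda_j>0\}\in\mathcal F\}.$$

**Theorem 2.** *Let $X$ be finite dimensional, $Y=\mathbb R^m$ and $C=\mathbb R^m_+$. For each $i$ there are union-closed families $\mathcal F\subseteq\mathcal G$ such that $\Lambda_i^s=\Lambda_{\mathcal F}$ and $\Lambda_i^t=\Lambda_{\mathcal G}$. If $\dim X\ge2^{m+1}$, every such pair of families is realized by a standard pair on $X$.*

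**Proof.** By Theorem 1, exactness depends only on the support of the multiplier. Convexity makes the families union-closed, and Lemma 1 gives the inclusion.

For the converse, let $\mathcal H$ be union-closed and $I\notin\mathcal H$. We claim that one of the pairs in Example 1 is exact on $\Lambda_{\mathcal H}$ but not at the multipliers with support $I$. Let $J$ be the complement of $I$. If no member of $\mathcal H$ is contained in $I$, pair (ii) has this property. Otherwise the union $I_0$ of all such members belongs to $\mathcal H$, so $I_0\ne I$. Then pair (i) with $j\in I\setminus I_0$ has the property.

For each $I\notin\mathcal G$ take the pair given by the claim for $\mathcal H=\mathcal G$. For each $I\in\mathcal G\setminus\mathcal F$ take the transformed version of the pair given for $\mathcal H=\mathcal F$. There are at most $2^m$ such planar pairs. Form their product, using the zero pair on any remaining coordinates. Lemma 3 gives $\Lambda^s=\Lambda_{\mathcal F}$ and $\Lambda^t=\Lambda_{\mathcal G}$. □

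We can now replace the continuity hypotheses in [3, Remarks 4 and 9] by finitely many tests.

**Theorem 3.** *Let $X$ be finite dimensional, $Y=\mathbb R^m$, $C=\mathbb R^m_+$ and $M\subseteq\mathbb R^m_+$.*

*(i) Suppose that $M$ contains $0$ and a positive multiple of each of the $m$ coordinate unit vectors. Then $(C)$ and $M\subseteq\Lambda_i^s$ imply $(C_i)$, while $(GBCQ)$ and $M\subseteq\Lambda_i^t$ imply $(GBCQ_i)$.*

*(ii) Suppose that $M$ does not have this property and $\dim X\ge m+2$. Then some problem on $X$ satisfies Slater's condition, $(C)$, $(GBCQ)$ and $M\subseteq\Lambda_i^s$, but neither $(C_i)$ nor $(GBCQ_i)$, for $i=1,2,3$.*

**Proof.** A union-closed family containing the empty set and all singletons contains every subset of $\{1,\dots,m\}$. Thus (i) follows from Theorem 2 and Lemma 2(i).

If $0\notin M$, take Example 1(ii) with $J=\{1,\dots,m\}$. If $M$ contains no positive multiple of the $j$-th unit vector, take Example 1(i) with $J=\{1,\dots,m\}\setminus\{j\}$. In both cases $M\subseteq\Lambda^s=\Lambda^t\ne\mathbb R^m_+$. Take the product with the zero pair in dimension $\dim X-m-2$ and apply Lemma 2(ii). □

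## 4 Exact multipliers in infinite dimensional spaces

A subset of $\mathbb R^m$ is *analytic* if it is the projection of a Borel subset of $Z\times\mathbb R^m$ for some Polish space $Z$. Equivalently, it is the projection of a closed subset of $\mathbb P\times\mathbb R^m$, where $\mathbb P$ is the space of irrational numbers in $(-1,1)$. Countable unions of analytic sets are analytic. A set is *coanalytic* if its complement is analytic, and every Borel set has both properties. We refer to [10, Section 14].

Convex functions on a Hilbert cube may have empty subdifferentials at many points, as in the example of Brøndsted and Rockafellar [7]. We arrange that each point of a prescribed singular set admits a subgradient of $L_\lambda$ for exactly one $\lambda$. At every other point the directional derivatives of $f,g_1,\dots,g_m$ will differ only by continuous linear functionals, which forces the sum rule there.

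**Theorem 4.** *Let $X$ be an infinite dimensional Fréchet space, and let $S\subseteq T\subseteq\mathbb R^m_+$ be coanalytic. There is a standard pair on $X$ with*

$$\Lambda^s=S,\qquad \Lambda^t=T.$$

*If $S=T$, its domains can be chosen compact.*

**Proof.** Until the last step we assume that $0\in S$.

*Step 1: coding the sets.* Put $d=m+2$ and $\Omega=\mathbb R\times(-1,1)^{m+1}$. Define the smooth map

$$\tau:\Omega\to\mathbb R^m,\qquad \tau_j(z)=\tan(\pi z_{j+2}/2).$$

A closed subset of $\mathbb P\times\mathbb R^m$ is a $G_\delta$ subset of $(-1,1)\times\mathbb R^m$. Hence there are $G_\delta$ sets $G_0\subseteq\Omega\cap\{z_1=0\}$ and $G_1\subseteq\Omega\cap\{z_1=1\}$ with

$$\tau(G_0)=\mathbb R^m_+\setminus T,\qquad \tau(G_1)=\mathbb R^m_+\setminus S.\tag{2}$$

Put $G=G_0\cup G_1$, and note that $0\notin\tau(G)$. We choose functions $\beta_n\in C_c^\infty(\Omega)$ and labels $j(n)\in\{1,\dots,m\}$, for $n>d$, with two properties.

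(a) A point outside $G$ lies in the support of only finitely many $\beta_n$.

(b) For every $z\in G$ and every $j$, there are infinitely many $n$ with $j(n)=j$ and $\beta_n(z)=1$.

To obtain them, write $G$ as the intersection of a decreasing sequence of open sets $O_k\subseteq\Omega$. Exhaust $O_k$ by compact sets $F_l\subseteq\operatorname{int}(F_{l+1})$, with $F_l=\emptyset$ for $l\le0$. For each $l\ge1$ take a smooth function equal to $1$ on $F_l\setminus\operatorname{int}(F_{l-1})$ and supported in $\operatorname{int}(F_{l+1})\setminus F_{l-2}$. For fixed $k$, every point lies in at most three of these supports, and at every point of $O_k$ one of the functions equals $1$. Enumerate the functions for all $k$ and $l$, taking each once with every label. This gives (a) and (b).

*Step 2: convex functions on the cube.* Let $Q=[-1,1]^{\mathbb N}$, and write $z=(y_1,\dots,y_d)$ for $y\in Q$. Fix a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=1$ and $\chi=0$ on $[1,+\infty)$. For $n>d$ put

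$$\gamma_n(y)=\beta_n(z)\,\chi\Big(n\sum_{d<k<n}y_k^2\Big)\,y_n,\qquad \eta_n(y)=\tau_{j(n)}(z)\gamma_n(y),$$

both being zero when $z\notin\Omega$.

Each of these functions has the form $h(y_1,\dots,y_{n-1})y_n$ with $h$ smooth. Its second derivative in a direction $v$ is $y_nD^2h[v,v]+2v_nDh[v]$, and $|2v_nDh[v]|\le v_n^2+(Dh[v])^2$. So there is $c_n\ge1$ such that, on $Q$ and for $\varphi\in\{\gamma_n,\eta_n\}$,

$$|\varphi|\le c_n,\qquad \sum_{k\le n}\Big|\frac{\partial\varphi}{\partial y_k}\Big|\le c_n,\qquad |D^2\varphi[v,v]|\le v_n^2+c_n\sum_{k<n}v_k^2.\tag{3}$$

Put $a_1=\dots=a_d=1$ and $a_n=2^{-n}a_{n-1}/c_n$ for $n>d$. Then $a_nc_n\le2^{-n}a_k$ whenever $n>d$ and $k<n$. Define on $Q$

$$q=\sum_{n\ge1}a_ny_n^2,\qquad f=q-\sum_{n>d}a_n\eta_n,\qquad g_j=q+\sum_{\substack{n>d,\\ j(n)=j}}a_n\gamma_n.\tag{4}$$

The series converge uniformly, so these functions are continuous. Truncate all the sums at an index $N\ge d$. By (3), the second derivative of each resulting function in a direction $v$ is at least

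$$\sum_{k\le N}\Big(2-1-\sum_{n>k}2^{-n}\Big)a_kv_k^2\ge0.$$

Hence $f,g_1,\dots,g_m$ are convex on $Q$. The second estimate in (3) also shows that the series of derivatives converge uniformly along each segment in $Q$. Thus (4) can be differentiated term by term along such segments.

*Step 3: transfer to $X$.* Choose a biorthogonal sequence $(e_n,e_n^*)$ in $X\times X^*$. This can be done inductively, taking $e_n\ne0$ in $\bigcap_{k<n}\ker(e_k^*)$ and then applying the Hahn-Banach theorem. Since $X$ is metrizable, we may rescale the sequence so that $(e_n)$ is bounded.

Put $r_n=a_n/n$. By completeness, $y\mapsto\sum_n r_ny_ne_n$ is a continuous affine injection of $Q$ into $X$. Its image $K$ is compact and convex, and we identify $K$ with $Q$. The coordinates $y_n=e_n^*/r_n$ are continuous linear functionals on $X$. Extending $f$ and $g$ by infinity outside $K$ gives a standard pair with $\Delta=K$.

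For a convex function $\varphi$ with domain $K$ and $x\in K$ we shall use the equivalence

$$p\in\partial\varphi(x)\iff \langle p,x'-x\rangle\le\varphi'(x;x'-x)\quad\forall x'\in K.\tag{5}$$

Call $x\in K$ *singular* if its coordinates satisfy $z\in G$ and $y_n=0$ for all $n>d$.

*Step 4: at a nonsingular point every multiplier is exact.* Let $x$ be nonsingular. Then all but finitely many $\gamma_n$ and $\eta_n$ have zero gradient at $x$. If $z\notin G$, this follows from (a). Otherwise $y_k\ne0$ for some $k>d$, and the factor containing $\chi$ vanishes near $x$ whenever $n>k$ and $ny_k^2>1$.

Termwise differentiation now gives $u_0,u_1,\dots,u_m\in X^*$, each a finite linear combination of coordinates, such that on $K-x$

$$f'(x;\cdot)=q'(x;\cdot)+u_0,\qquad g_j'(x;\cdot)=q'(x;\cdot)+u_j.$$

Let $\lambda\in\mathbb R^m_+$ and $p\in\partial L_\lambda(x)$. Put

$$\ell=\sum_j\lambda_j,\qquad u=\sum_j\lambda_ju_j,\qquad w=\frac{p-u_0-u}{1+\ell}.$$

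By (5), $w\le q'(x;\cdot)$ on $K-x$. Applying (5) again, we get $u_0+w\in\partial f(x)$ and $u+\ell w\in\partial(\lambda g)(x)$. Their sum is $p$. Hence $\Lambda(x)=\mathbb R^m_+$.

*Step 5: at a singular point exactly one multiplier fails.* Let $x$ be singular, and let $v_n$ be the coordinates of $x'-x$, where $x'\in K$. Since $y_n=0$ for all $n>d$, we have $D\gamma_n(y)[v]=\beta_n(z)v_n$ and $D\eta_n(y)[v]=\tau_{j(n)}(z)\beta_n(z)v_n$. Therefore

$$L_\lambda'(x;x'-x)=2(1+\ell)\sum_{k\le d}z_kv_k+\sum_{n>d}a_n\beta_n(z)\big(\lambda_{j(n)}-\tau_{j(n)}(z)\big)v_n.\tag{6}$$

If $\lambda=\tau(z)$, the second sum vanishes. The first is a continuous linear functional of $x'-x$, so $\partial L_\lambda(x)\ne\emptyset$.

Conversely, let $p\in\partial L_\lambda(x)$. For $n>d$ both points $x\pm r_ne_n$ belong to $K$. Substituting them in (5) and (6) gives

$$\langle p,e_n\rangle=n\,\beta_n(z)\big(\lambda_{j(n)}-\tau_{j(n)}(z)\big).$$

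The left-hand side is bounded in $n$. By (b), this forces $\lambda=\tau(z)$.

Thus $\partial L_\lambda(x)\ne\emptyset$ if and only if $\lambda=\tau(z)$. Since $L_0=f$ and $\tau(z)\ne0$, we have $\partial f(x)=\emptyset$. Hence $\Gamma(\lambda,x)=\emptyset$ for every $\lambda$, and

$$\Lambda(x)=\mathbb R^m_+\setminus\{\tau(z)\}.$$

*Step 6: conclusion.* Steps 4 and 5, together with (2), give

$$\bigcap_{x\in K}\Lambda(x)=S,\qquad \bigcap_{x\in K,\ y_1(x)<1}\Lambda(x)=T.$$

If $S=T$, Lemma 1 shows that $(f,g)$ is the required pair. Otherwise apply Lemma 4 with $\xi=(1+y_1)/2$.

Finally, suppose that $0\notin S$. Write $X\cong X_0\times\mathbb R^2$, with $X_0$ a closed subspace of codimension two, and realize $S\cup\{0\}$ and $T\cup\{0\}$ on $X_0$. On $\mathbb R^2$ use Example 1(ii) with $J=\{1,\dots,m\}$ if $0\notin T$, and its transformed version if $0\in T$. By Lemma 3, the product has the required properties. □

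In separable spaces Theorem 4 exhausts all possibilities, even for data that are not standard.

**Theorem 5.** *Let $X$ be a separable Fréchet space, $Y=\mathbb R^m$ and $C=\mathbb R^m_+$. Then $\Lambda_i^s$ and $\Lambda_i^t$ are coanalytic for $i=1,2,3$.*

**Proof.** The polars $W_k$ of a countable base of neighborhoods of zero cover $X^*$. They are weak\* compact and metrizable, and the pairing is continuous on $W_k\times X$.

The set $\mathcal E=\{(\lambda,a):\lambda\in\mathbb R^m_+,\ a\in E(\lambda)\}$ is closed, being defined by the inequalities $a(x)\le L_\lambda(x)$, $x\in\Delta$. For the same reason, the tuples consisting of $\lambda$ and one minorant of each member of the $i$-th grouping form a closed subset of a $\sigma$-compact space. Adding the minorants, we see that $\mathcal E_i=\{(\lambda,a):a\in E_i(\lambda)\}$ is $\sigma$-compact. Therefore

$$\mathcal B_k=(\mathcal E\setminus\mathcal E_i)\cap(\mathbb R^m_+\times W_k\times\mathbb R)$$

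is a Borel subset of a Polish space. The union of the projections of the sets $\mathcal B_k$ is $\mathbb R^m_+\setminus\Lambda_i^s$, which is thus analytic.

By Lemma 1, $\lambda\notin\Lambda_i^t$ if and only if, for some $k$, there are $(\lambda,p,r)\in\mathcal B_k$ and $(x,s,y)\in U\times\mathbb R\times\mathbb R^m$ with

$$(x,s)\in\operatorname{epi}(f),\qquad (x,y)\in\operatorname{epi}_C(g),\qquad s+\langle\lambda,y\rangle\le\langle p,x\rangle-r.$$

These additional conditions are closed. Hence $\mathbb R^m_+\setminus\Lambda_i^t$ is analytic too. □

The next statement shows that Theorem 3(i) has no counterpart in infinite dimensional Fréchet spaces, even if infinitely many tests are allowed.

**Corollary 2.** *Let $X$ be an infinite dimensional Fréchet space and $\bar\lambda\in\mathbb R^m_+$. There is a problem on $X$ with $m$ inequality constraints that satisfies Slater's condition, $(C)$ and $(GBCQ)$, and has*

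$$\Lambda_i^s=\Lambda_i^t=\mathbb R^m_+\setminus\{\bar\lambda\},$$

*but satisfies neither $(C_i)$ nor $(GBCQ_i)$, for $i=1,2,3$.*

**Proof.** Write $X\cong X_0\times\mathbb R^m$. Apply Theorem 4 on $X_0$ with $S=T=\mathbb R^m_+\setminus\{\bar\lambda\}$, and then Lemma 2(ii). □

**Corollary 3.** *Let $S\subseteq(0,+\infty)$ be coanalytic.*

*(i) There are closed convex sets $A,B\subseteq\ell^2$ such that, for $t>0$, the sum $A+tB$ is closed if and only if $t\in S$.*

*(ii) On every infinite dimensional Banach space there are proper convex lower semicontinuous functions $f,g$ such that, for $t>0$, the operator $\partial f+t\,\partial g$ is maximal monotone if and only if $t\in S$.*

**Proof.** Apply Theorem 4 with $m=1$ and $T=S$. For (i), take $A=\operatorname{epi}(f^*)$ and $B=\operatorname{epi}(g^*)$ in $\ell^2\times\mathbb R\cong\ell^2$. Then $A+tB=E_1(t)$, and weak and norm closedness agree for convex sets. For (ii), $\partial f+t\,\partial g$ is contained in the maximal monotone operator $\partial(f+tg)$ (see [14]). So it is maximal exactly when the two coincide. □

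We close the section with the class containing the Bessel example from the introduction. For a self-adjoint operator $A\ge I$ on $\ell^2$, let $q_A(x)=\frac12\|A^{1/2}x\|^2$ on $\operatorname{dom}(A^{1/2})$ and $q_A=+\infty$ elsewhere. These are, up to scaling, the densely defined closed coercive quadratic forms, and $\partial q_A=A$.

The proof below uses the familiar growth of resolvents of triangular Toeplitz matrices away from their eigenvalues (cf. [12]). It also uses von Neumann's inequality: $\|h(Z)\|\le\max_{|\zeta|\le1}|h(\zeta)|$ for a Hilbert space contraction $Z$ and a function $h$ holomorphic near the closed unit disc.

**Theorem 6.** *Let $U=X=\ell^2$, $C=\mathbb R_+$, $f=q_A$ and $g=q_B$, with $A,B\ge I$ self-adjoint. Then $\Lambda^s\cap(0,+\infty)=\Lambda^t\cap(0,+\infty)$, and this set is open. Every open subset of $(0,+\infty)$ arises in this way.*

**Proof.** For $\lambda>0$ the function $L_\lambda$ is lower semicontinuous and strongly convex. So every $p\in\ell^2$ is a subgradient at exactly one point. By Lemma 1, both kinds of exactness are equivalent to the surjectivity of

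$$A+\lambda B:\operatorname{dom}(A)\cap\operatorname{dom}(B)\to\ell^2.$$

This operator is injective, and it is bounded for the complete norm $\|Ax\|+\|Bx\|$. Invertibility is an open condition, which proves the first assertion.

Now let $O\subseteq(0,+\infty)$ be open. If $O=(0,+\infty)$, take $A=B=I$. Otherwise choose an at most countable dense subset $\Theta$ of $(0,+\infty)\setminus O$. Let $N_k$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere, and put

$$Z_k=(1-1/k)N_k+k^{-2}\operatorname{diag}(1,\dots,k),\qquad V_k=\exp(\pi Z_k).$$

The matrix $Z_k$ is a contraction with distinct real eigenvalues. Hence $V_k=P_kD_kP_k^{-1}$, with $P_k$ real and $D_k$ positive diagonal.

For $r\ge0$ let $\omega(r)=\min_{|\zeta|\le1}|1+re^{\pi\zeta}|$. This function is continuous and tends to infinity with $r$. It vanishes only at $r=1$, since on the disc $e^{\pi\zeta}$ is negative only at $\zeta=\pm\mathrm i$. Von Neumann's inequality gives

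$$\|(I+rV_k)^{-1}\|\le1/\omega(r)\qquad\text{for } r\ne1.\tag{7}$$

On the other hand, the complex unit vectors $v^k=k^{-1/2}(\mathrm i,\mathrm i^2,\dots,\mathrm i^k)$ satisfy $\|(Z_k-\mathrm iI)v^k\|\le k^{-1/2}+2/k$. We have $1+e^{\pi\zeta}=(\zeta-\mathrm i)h(\zeta)$ with $h$ entire, and the matrices $h(Z_k)$ are uniformly bounded. Thus $(I+V_k)v^k\to0$. A real matrix has the same real and complex operator norm, so

$$\|(I+V_k)^{-1}\|\to+\infty.\tag{8}$$

For $(t,k)\in\Theta\times\mathbb N$ define

$$A_{t,k}=c_{t,k}P_kP_k^{\mathsf T},\qquad B_{t,k}=t^{-1}c_{t,k}P_kD_kP_k^{\mathsf T},$$

with $c_{t,k}$ so large that both matrices are at least $I$. Let $A$ and $B$ be the orthogonal direct sums of these matrices, acting on a copy of $\ell^2$. On each block,

$$A_{t,k}+\lambda B_{t,k}=(I+(\lambda/t)V_k)A_{t,k}.$$

The equation $(A+\lambda B)x=p$ is therefore solvable if and only if the vector $u$ with blocks $(I+(\lambda/t)V_k)^{-1}p_{t,k}$ belongs to $\ell^2$. Indeed, in that case $x=A^{-1}u$ lies in $\operatorname{dom}(B)$ and $Bx=(p-u)/\lambda$. Consequently, $\lambda$ is exact if and only if

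$$\sup_{t,k}\|(I+(\lambda/t)V_k)^{-1}\|<+\infty.$$

For $\lambda\in O$ the ratios $\lambda/t$ stay away from $1$, so (7) gives exactness. For $\lambda\in\Theta$ exactness fails by (8). Since the set of positive exact multipliers is open, exactness fails throughout $(0,+\infty)\setminus O$. □

## 5 Conclusions and future research

For problems with $m$ inequality constraints, we have determined how far the passage from Lagrange to Fenchel-Lagrange duality can be reduced to tests at prescribed multipliers. In finite dimensions $m+1$ tests suffice, and they are needed from dimension $m+2$ on. In an infinite dimensional Fréchet space no multiplier can be omitted. If the space is also separable, the only restrictions on the two sets of exact multipliers are that they are coanalytic and that the set for strong duality is contained in the set for total duality.

Several questions remain. The dimension $2^{m+1}$ in Theorem 2 is only an upper bound, and we do not know the least dimension in which all nested pairs of union-closed families occur. We have not classified the possible sets in nonseparable spaces. Finally, exactness includes attainment in the inner Fenchel dual, and it would be interesting to describe the sets of multipliers at which the inner duality gap vanishes without requiring attainment.
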